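\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\negl}{\mathfrak e}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\tW}{\widetilde W}

\title{Compression beyond the square root:\\ an optimal learning curve for feature learning in the stripe model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paccolat, Petrini, Geiger, Tyloo and Wyart argued that a one-hidden-layer ReLU network, trained on the hinge loss from a vanishing initialization, compresses the uninformative directions of its input by a factor $\Lambda\sim\sqrt p$, where $p$ is the number of training points. For the stripe model they deduced a test error $\epsilon\sim p^{-\beta}$ with $\beta=(2d-1)/(3d-2)$. We prove that the same algorithm can do better on both counts. In every dimension $d\ge2$, for an open set of nearly balanced stripes and an output scale $\alpha=\exp(-p^\kappa)$ with $1<\kappa<2$, unregularized gradient flow reaches zero loss with $\Lambda\gtrsim p/\log^8p$ and $\epsilon=O(1/p)$. The exponent $\beta=1$ is optimal among all learning algorithms. The constants do not depend on the width, which may be arbitrarily larger than $p$. The proof follows the flow on the finite sample from its Gaussian initialization until it stops. The neurons condense into three clusters that never split, and their informative weights keep growing while their uninformative weights stay at the level of the sample noise.
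\end{abstract}

\section{Introduction and related works}

The decay of the test error $\epsilon$ with the size $p$ of the training set is often summarized by an exponent, $\epsilon\sim p^{-\beta}$. Smoothness alone gives exponents that degrade with the input dimension $d$. Larger exponents require structure in the data, and an algorithm able to use it. The simplest structure is an invariance: the label does not depend on some directions of the input. A network in the lazy regime is a fixed kernel method \cite{JGH,COB} and cannot adapt to such directions. A network in the feature regime can, by aligning its first layer with the informative ones.

Paccolat et al.\ \cite{PPGTW} quantified this effect in the \emph{stripe model}, where the data are Gaussian and the label depends on one coordinate. They argued that sample noise limits the ratio $\Lambda$ of informative to uninformative weights to $\Lambda\sim\sqrt p$. They then used a scaling relation obtained for kernels in \cite{PSW},
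\begin{equation}\label{eq:heur}
\epsilon\sim p^{-d/(3d-2)}\,\Lambda^{-2(d-1)/(3d-2)},
\end{equation}
to predict $\beta_{\rm Feature}=(2d-1)/(3d-2)$, a number between $2/3$ and $3/4$. Their argument is heuristic and is supported by simulations. It describes the dynamics in detail until the predictor is of order one. Most of the training takes place after that time.

\subsection{Our contribution}

We analyze the whole trajectory, with the network, the Gaussian initialization and the loss of \cite{PPGTW}. Theorem~\ref{thm:main} shows that, for an open set of single stripes and a suitably vanishing initialization: (i) gradient flow fits the training set exactly in finite time; (ii) the final amplification factor is at least of order $p/\log^8p$, rather than $\sqrt p$; (iii) the test error is $O(1/p)$, so that $\beta_{\rm Feature}=1$ in every dimension. All the bounds are uniform in the width. No separation between the classes, weight decay, layerwise training or early stopping is used.

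The theorem concerns stripes slightly wider than the interquartile range of the informative coordinate, and output scales $\alpha=\exp(-p^\kappa)$ with $1<\kappa<2$. It shows that the predictions of \cite{PPGTW} are not general laws of vanishing initialization. It does not contradict their simulations, which use an off-centre stripe and the fixed scale $\alpha=10^{-6}$.

\subsection{Related works}

The alignment of small neurons with a few directions was described by Maennel, Bousquet and Gelly \cite{MBG} and made quantitative in \cite{BF1}. Complete trajectories are known for special data: orthogonally separable samples \cite{PL}, symmetric linearly separable samples \cite{LLWA}, orthogonal inputs \cite{BPF,TBLEL}, and inputs correlated with one teacher neuron \cite{CEL}. The closest statistical result is that of Boursier and Flammarion \cite{BF2}. For a linear regression target, with inputs kept away from the hyperplane where it vanishes, they show that a network of any width converges to a nearly linear least-squares estimator. The stripe is not linearly separable and its classes touch. The weights must therefore diverge with $p$, and the activation boundaries must approach the interfaces, where the data have positive density.

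For the logistic loss, Chizat and Bach \cite{CB} characterize the limit of wide networks as a maximum-margin classifier, under convergence assumptions. Their generalization bound adapts to invariant directions but involves the gap between the classes. Recovery of an informative subspace has been proved with weight decay \cite{MPGME,ZXDF}. Hinge-loss dynamics on linearly separable data are studied in \cite{BGMS,PB}. To our knowledge, no earlier work proves a learning-curve exponent for this algorithm on the stripe model.

We borrow several ideas. The replacement of an aligned cluster by one effective neuron follows \cite{LLWA,BPF}. Arguments that such a cluster does not separate appear in \cite{CEL,XLZX}, and Lemma~\ref{lem:split} is a variant suited to the hinge loss. Uniform concentration of the early dynamics is used in \cite{BF2}. The monotonicity of the projection on a separating direction is the perceptron argument, applied to networks in \cite{BGMS}. The main new step is the control of three interacting clusters down to the scale of single training points.

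\section{General considerations on data and dynamics}

\subsection{Linear invariant data}

Fix $d\ge2$. The $p$ training inputs are independent copies of $x=(x_1,x_\perp)\sim\mathcal N(0,I_d)$. The label is $y=-1$ on the stripe $S=\{r_2<x_1<r_1\}$. It is $y=+1$ on $R_1=\{x_1\ge r_1\}$ and on $R_2=\{x_1\le r_2\}$. Let $q\approx0.674$ be the upper quartile of $x_1$. We assume
\begin{equation}\label{eq:stripe}
q<r_1<q+\varrho,\qquad q<-r_2<q+\varrho,
\end{equation}
where $\varrho\in(0,0.1)$ will depend only on $d$. Sample averages are written $\av{\cdot}$ and Gaussian expectations $\E$. We put $X=(x/\sqrt d,1)\in\mathbb R^{d+1}$. For any vector $v\in\mathbb R^{d+1}$, $v_\perp$ denotes its coordinates $2,\dots,d$.

\subsection{Learning algorithm}

The network has $h$ neurons $\theta_n=(a_n,w_n)$, with $w_n=(\omega_n,b_n)$. The predictor and the loss are
\[
F(x)=\sum_{n=1}^h a_n(w_n\cdot X)_+-F_0(x),\qquad L=\av{(1-yF)_+},
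\]
where $F_0$ is the initial value of the sum. All parameters start as independent centred Gaussians of variance $\sqrt2\alpha/h$. A \emph{gradient flow} is an absolutely continuous path such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot w_n=a_ng_n,\qquad \dot a_n=w_n\cdot g_n,\qquad g_n=\av{\lambda\, y\, s_n X}.
\end{equation}
At each training point, $\lambda=\one\{yF<1\}$ and $s_n=\one\{w_n\cdot X>0\}$, with arbitrary values in $[0,1]$ in case of equality. This includes every Clarke subgradient trajectory, and we do not assume uniqueness. It is the dynamics of \cite{PPGTW} with output scale $\alpha$, after multiplying the weights by $(\sqrt2\alpha/h)^{1/2}$ and the time by $\sqrt2/h$.

\subsection{Amplification factor}

We use the global amplification factor of \cite{PPGTW} and the usual test error:
\[
\Lambda^2=(d-1)\frac{\sum_n\omega_{n,1}^2}{\sum_n|w_{n,\perp}|^2},\qquad \epsilon=\PP\big(yF(x)\le0\big).
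\]

\subsection{Learning timescales}

The proof distinguishes three regimes. Logarithmic factors are omitted in this overview.
\begin{itemize}
\item \emph{Compressing regime.} During a time of order $\log(1/\alpha)$, the fastest neurons gather in two clusters with positive output weights, one facing $R_1$ and one facing $R_2$. When they reach size one, their uninformative weights are at most of order $p^{-1/2}$.
\item \emph{Fitting regime.} The activation boundary of each cluster moves to the corresponding interface. The informative weights grow like $t^{1/4}$, while the uninformative ones do not grow. A third cluster, with negative output weights, appears and fits the interior of the stripe.
\item \emph{Final regime.} At time $p^2$ the informative weights are of order $\sqrt p$, and only a few points remain to be fitted. By then the third cluster has pushed the two activation boundaries clear of these points, and the loss reaches zero.
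\end{itemize}

\section{Stripe model: learning curves}

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is $\varrho>0$ with the following property. Fix a stripe satisfying \eqref{eq:stripe} and $\kappa\in(1,2)$. There are $c,C>0$ such that, for all $p\ge2$, all widths $h$ and all $D\in[1,p]$, the following holds for $\alpha=\exp(-p^\kappa)$ with probability at least
\[
1-Ce^{-ch}-Ce^{-cD}-C/\log p .
\]
Every gradient flow reaches $L=0$ by time $Cp^2\log^{22}p$ and then stops. The final network satisfies
\[
\epsilon\le \frac{CD}{p},\qquad \Lambda\ge \frac{c\,p}{\log^8p},
\]
and its predictor differs from a network of three neurons by at most $e^{-p/2}|X|$.
\end{theorem}

No algorithm has a better rate on the family \eqref{eq:stripe}. Take two stripes of the family whose values of $r_1$ differ by $1/p$. With probability at least $1/2$, no training point falls between the two interfaces, and the two labelled samples coincide. The two test errors of the output then add up to at least $c/p$. For one of the two stripes, therefore, $\epsilon\ge c/(2p)$ with probability at least $1/4$.

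Inserting $\Lambda\sim p$ in \eqref{eq:heur} also gives $\beta=1$. The theorem is thus consistent with the proposed link between compression and performance, although its proof does not use that link.

\section{Amplification effect}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. We may assume that $p$ is large. Put
\[
\ell=\log p,\qquad T=\tfrac12p^\kappa,\qquad \delta=\frac{\ell^3}{\sqrt p},\qquad \Delta_*=\frac{\ell^{10}}p,\qquad \eta=\frac{\kappa-1}4 ,
\]
so that $\sqrt\alpha=e^{-T}$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d$, $\kappa$ and the stripe, but not on $p,h,D$. The constants $c_d,C_d$, and those in $O(\varrho)$ and $O(\varrho T)$, depend only on $d$. We write $\Pi$ for a quantity bounded by a fixed power of $\ell$, and $\negl$ for a \emph{negligible} quantity, meaning $O(p^Ce^{-p})$.

We work on the following event. Appendix~\ref{app:sample} shows that it has the probability stated in the theorem.
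\begin{enumerate}
\item[(G1)] All training points lie in $\cB=\{|x|\le\ell\}$, at distance at least $1/(p\ell)$ from both interfaces.
\item[(G2)] For every intersection $B$ of at most six open or closed half-spaces,
\[
\big|\av{\one_BX}-\E[\one_BX]\big|\le\ell^2\big(\sqrt{\PP(B)/p}+1/p\big).
\]
\item[(G3)] We have $\sum_n|\theta_n(0)|^2\le C\alpha$. For each of three fixed open cones, specified below, the neurons starting in that cone contribute at least $c\alpha$ to this sum.
\item[(G4)] For each interface, each label and each choice of signs $\varepsilon_2,\dots,\varepsilon_d$, some training point with that label lies within $D/p$ of the interface and has $\varepsilon_jx_j\ge1$ for all $j\ge2$.
\end{enumerate}
By (G2), $\av{|X|}\le C_d$. A slab of probability at most $1/p$ contributes $O(\ell^3/p)$ to any $g_n$. A slab of probability $\gtrsim\Delta_*$ holds $1+o(1)$ times its expected number of points.

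\subsection{Neuronal dynamics}

An absolutely continuous function has zero derivative almost everywhere on each of its level sets. The chain rule therefore applies to \eqref{eq:flow} and gives
\begin{equation}\label{eq:energy}
\dot L=-|\dot\theta|^2,\qquad a_n^2-|w_n|^2=\text{const},\qquad
\ddt\log|\theta_n|=\frac{2a_n\av{\lambda y(w_n\cdot X)_+}}{|\theta_n|^2}.
\end{equation}
The second identity is the balance law of \cite{DHL}. We call the last quantity the \emph{growth rate}; its absolute value is at most $\av{\lambda|X|}$. The first identity shows that the flow stops when $L=0$. Since $L(0)=1$, it also gives $|\theta(t)|\le|\theta(0)|+\sqrt t$.

\begin{lemma}[No splitting]\label{lem:split}
Suppose that $a_n$ and $a_m$ keep a common sign on a time interval, and that $s_n=s_m$ at all training points whose label has that sign. Suppose that $|w|\le2|a|$ for both neurons at the start, and that both $|a_n|$ and $|a_m|$ have grown by a factor at least $R\ge1$ at the end. Then, at the end,
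\[
\Big|\frac{w_n}{a_n}-\frac{w_m}{a_m}\Big|\lesssim\frac1R,\qquad \Big|\frac{|w_n|^2}{a_n^2}-1\Big|\lesssim\frac1{R^2}.
\]
\end{lemma}
\begin{proof}
The second bound follows from the balance law. For the first, \eqref{eq:flow} gives
\[
\ddt(a_na_m-w_n\cdot w_m)=a_na_m\Big\langle\lambda\, y\operatorname{sign}(a_n)\,(s_n-s_m)\Big(\frac{w_n}{|a_n|}-\frac{w_m}{|a_m|}\Big)\cdot X\Big\rangle .
\]
The product of the last two factors is nonnegative, and only points with $y\operatorname{sign}(a_n)=-1$ contribute. Hence $a_na_m-w_n\cdot w_m$ is nonincreasing. Now use
\[
\Big|\frac{w_n}{a_n}-\frac{w_m}{a_m}\Big|^2=\frac{|w_n|^2-a_n^2}{a_n^2}+\frac{|w_m|^2-a_m^2}{a_m^2}+2\,\frac{a_na_m-w_n\cdot w_m}{a_na_m}.\qedhere
\]
\end{proof}

\subsection{Compressing regime}

We compare the stripe with $S_0=\{|x_1|<q\}$, whose label we call $y_0$. Define
\[
G_+(w)=\E[y_0(w\cdot X)_+],\qquad G_-(w)=-\E[\one_{S_0}(w\cdot X)_+],\qquad \Gamma_\pm(\theta)=\frac{2aG_\pm(w)}{|\theta|^2}.
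\]
The next lemma is proved in Appendix~\ref{app:pop}.

\begin{lemma}\label{lem:land}
We have $G_+\ge0\ge G_-$. On the unit sphere, $\Gamma_+$ attains its maximum $\gamma>0$ exactly at $\vartheta_{1,2}=(1,\pm e_1,0)/\sqrt2$, and $\Gamma_-$ attains its maximum $1/2$ exactly at $\vartheta_3=(-1,0,1)/\sqrt2$. The functions are $C^2$ near these points, and the maxima are nondegenerate.
\end{lemma}

Put $\gamma_1=\gamma_2=\gamma$ and $\gamma_3=1/2$. A neuron is \emph{driven by} $G_\pm$ if $g_n=\nabla G_\pm(w_n)+O(\varrho)$ whenever $w_n\ne0$. By (G2), every neuron is driven by $G_+$ when
\begin{equation}\label{eq:envp}
\lambda=1\text{ at every training point},
\end{equation}
and every neuron is driven by $G_-$ when
\begin{equation}\label{eq:envm}
\lambda=1\text{ on }S,\qquad \av{\lambda\one_{S^c}}\lesssim T^{-1/2}.
\end{equation}
The direction $\vartheta=\theta_n/|\theta_n|$ of a driven neuron obeys $\dot\vartheta=\frac12\nabla\Gamma_\pm(\vartheta)+O(\varrho)$. Its growth rate is $\Gamma_\pm(\vartheta)+O(\varrho)$.

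By Lemma~\ref{lem:land}, we can fix small spherical caps $\cT_k$ centred at $\vartheta_k$ and a number $\varsigma\in(0,\min(\gamma,1/2))$, all depending only on $d$, with two properties. First, $\Gamma_+\le\gamma-\varsigma$ outside $\cT_1\cup\cT_2$, and $\Gamma_-\le1/2-\varsigma$ outside $\cT_3$. Second, in $\cT_k$, a neuron driven by the corresponding function satisfies
\[
\ddt|\vartheta-\vartheta_k|\le-c_d|\vartheta-\vartheta_k|+O(\varrho).
\]
For small $\varrho$, such a neuron never leaves $\cT_k$, and it comes within $O(\varrho)$ of $\vartheta_k$ in bounded time.

\begin{lemma}[Formation of a cluster]\label{lem:form}
Consider neurons whose directions are in $\cT_k$ at time $s$. Assume \eqref{eq:envp} if $k=1,2$, and \eqref{eq:envm} if $k=3$. From time $s+C\ell$ on, and as long as the assumption holds, these neurons grow at rate $\gamma_k+O(\varrho)$ and satisfy
\[
|w_{n,\perp}|\lesssim(\delta/\ell)\,|\theta_n| .
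\]
They also satisfy the activation hypothesis of Lemma~\ref{lem:split}. Between the times $s+C\ell$ and $s+T/(4\gamma_k)$, each $|a_n|$ grows by a factor at least $e^{T/5}$.
\end{lemma}
\begin{proof}
Let $\tau=|w_{n,\perp}|/|\theta_n|$. We bound the component of $\operatorname{sign}(a_n)g_n$ along $w_{n,\perp}$. By (G2), we may replace the sample by the Gaussian law at a cost $O(\delta/\ell)$. For $k=3$ we first discard $S^c$, at a cost $O(\ell T^{-1/2})=O(\delta/\ell)$.

The region whose label is opposite to the sign of $a_n$ contributes a nonpositive amount, because the activation increases with $w_{n,\perp}\cdot x_\perp$. In the region whose label has the sign of $a_n$, the activation does not depend on $x_\perp$ unless $|x_\perp|\ge c_d/\tau$. This region contributes at most $C_d\tau^2$. Hence
\[
\dot\tau\le-c_d\tau+C_d\tau^2+O(\delta/\ell),
\]
and $\tau\lesssim\delta/\ell$ after a time $O(\ell)$. From then on $c_d/\tau>\ell$, so the neurons have the same activations at all training points of the second region. The growth factor is $\exp(T/4-O(\varrho T))$.
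\end{proof}

We also need some neurons with negative output weights to survive until they are needed. This is where the strict lower bounds in \eqref{eq:stripe} are used. The proof is in Appendix~\ref{app:pop}.

\begin{lemma}[Survival]\label{lem:surv}
Let a neuron start in the cone $\mathcal K=\{a<0,\ |w|<|a|/2,\ b>|a|/4\}$. Then $|\theta_n(t)|\gtrsim|\theta_n(0)|$ for all $t$. If $\lambda=1$ on $S$ up to time $s$, and \eqref{eq:envm} holds on $[s,s+C]$, then its direction is in $\cT_3$ at time $s+C$.
\end{lemma}

The three cones in (G3) are $\mathcal K$ and the cones over the interiors of $\cT_1$ and $\cT_2$.

Condition \eqref{eq:envp} holds while $|\theta|^2\le1/\ell$, and during that time all growth rates are at most $\gamma+O(\varrho)$. It therefore holds until time $T/\gamma-O(\varrho T)$. For $k=1,2$, let $\cC_k$ be the set of neurons whose direction is in $\cT_k$ at time $T/(2\gamma)$. We say that these clusters are \emph{formed} at time $t_1=3T/(4\gamma)$. By (G3),
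\begin{equation}\label{eq:size}
\sum_{n\in\cC_k}a_n(t_1)^2=\exp\big(-T/2+O(\varrho T)\big).
\end{equation}
Put $t_2=T/\gamma+C_d\varrho T$, with a constant fixed in Lemma~\ref{lem:time}. Let $\cC_3$ be the set of neurons whose direction is in $\cT_3$ at time $t_2+T$. It is \emph{formed} at time $t_2+3T/2$.

\subsection{Effective neurons}

At the formation time of $\cC_k$, fix the weights $\pi_n=|a_n|/(\sum_{m\in\cC_k}a_m^2)^{1/2}$. At later times, put
\[
(A_k,W_k)=\sum_{n\in\cC_k}\pi_n(|a_n|,w_n),\qquad \bar s_k=\frac1{A_k}\sum_{n\in\cC_k}\pi_n|a_n|s_n,\qquad \psi_k=\lambda y\bar s_k,\qquad \bar g_k=\av{\psi_kX}.
\]
Then $\dot W_k=A_k\bar g_k$ for $k=1,2$, and $\dot W_3=-A_3\bar g_3$. By Cauchy--Schwarz, $|\dot W_k|\le|\dot\theta|$. Let $V=A_3W_3$, with $V=0$ before $\cC_3$ is formed.

For $k=1,2$, let $P_k=(r_ke_1/\sqrt d,1)$ be the value of $X$ where interface $k$ meets the $x_1$-axis. Let $u_k$ be the unit vector such that $u_k\cdot X$ is a positive multiple of $x_1-r_1$ for $k=1$, and of $r_2-x_1$ for $k=2$. Define
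\begin{gather*}
M_k=u_k\cdot W_k,\qquad \mu_k=u_k\cdot\bar g_k,\qquad f_k(x)=(A_kW_k-V)\cdot X,\qquad f_k^*=(A_kW_k-V)\cdot P_k,\\
\Delta_k=\max\{\min(1,M_k^{-2}),\Delta_*\},\qquad H_k=\max(1,M_k^2\Delta_k).
\end{gather*}
Thus $\dot M_k=A_k\mu_k$. The quantity $\Delta_k$ will bound the width of the band of unfitted points at interface $k$.

Let $t_3$ be the first time at which $A_3=1/2$. Let $t_4$ be the first time at which $\max_kM_k^2=1/\Delta_*$. For $t\ge t_3$, put
\[
\chi=\lambda\one_S(1-\bar s_1-\bar s_2),\qquad \nu=\av\chi,\qquad g_0=\av{\chi X},\qquad
\tW(t)=W_3(t_3)+\int_{t_3}^tA_3\,(g_0-\mu_1u_1-\mu_2u_2).
\]

We argue by continuity with the following conditions. The small constant $c_0$ and the large constant $K$ depend only on $d$ and are chosen in Lemma~\ref{lem:pos}. Conditions (a)--(d) are written for $k=1$, with the index dropped. Their mirror images are required for $k=2$.
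\begin{enumerate}
\item[(H)] For each formed cluster and each $n\in\cC_k$,
\[
\big|(|a_n|,w_n)-\pi_n(A_k,W_k)\big|\le e^{-p}\pi_nA_k,\qquad \big|A_k-|W_k|\big|\le e^{-p}A_k .
\]
All the other neurons together have $\sum|\theta_n|^2\le e^{-p}$.
\item[(a)] The first coordinate $\Omega$ of $W$ is positive, and $W\cdot X$ vanishes on the $x_1$-axis at a point $z\ge-q/2$.
\item[(b)] $W\cdot P\ge c_0M\Delta$.
\item[(c)] $|W_\perp|\le\delta M\sqrt\Delta$.
\item[(d)] $|f^*|\le KH$.
\item[(e)] Once $\cC_3$ is formed, for $k=1,2$,
\[
\max(A_3,1)\le p^{-\eta}M_k,\qquad |W_{3,\perp}|\le\delta\min(1,2A_3),\qquad W_3\cdot P_k\ge\min(A_3/2,1/4).
\]
\item[(f)] For $t\ge t_3$, we have $|W_3-\tW|\le p^{-\eta}\min_k\tW\cdot P_k$ and $|W_{3,\perp}-\tW_\perp|\le p^{-\eta}\delta$.
\end{enumerate}
By Lemmas~\ref{lem:split} and \ref{lem:form} and by \eqref{eq:size}, the conditions hold with room to spare at time $t_1$. Let $t_*\le p^3$ be maximal such that they hold, and $L>0$, on $[t_1,t_*)$. \textbf{Until Section~\ref{sec:close}, all statements concern times up to $t_*$.} We shall show that every condition holds with room to spare and that $t_*<p^3$. It will follow that $L(t_*)=0$.

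Since $|\theta|\le2p^{3/2}$, condition (H) gives
\begin{equation}\label{eq:three}
F=A_1(W_1\cdot X)_++A_2(W_2\cdot X)_+-(V\cdot X)_++\negl|X| .
\end{equation}
It also gives $\dot A_k=\pm W_k\cdot\bar g_k+\negl A_k$, with the same sign as in the equation for $W_k$. Finally, $\bar s_k=\one\{W_k\cdot X>0\}$ unless $|W_k\cdot X|\le e^{-p}\ell A_k$.

\subsection{Fitting regime}

We state the next lemma for $k=1$, with the index dropped. Put
\[
\psi^0=\one\{x_1>r,\ f<1\}-\one\{x_1<r,\ W\cdot X>0,\ f>-1\}.
\]

\begin{lemma}[Force at an interface]\label{lem:force}
\leavevmode
\begin{enumerate}
\item[(i)] With constants depending only on $d$, we have $A\asymp\Omega\asymp M$, and the slope of $f$ along $e_1$ is $\asymp M^2$. Inside $\cB$, the coordinate $x_1$ varies by $o(\Delta)$ along any level set of $W\cdot X$ or of $f$.
\item[(ii)] Inside $\cB$, the neurons of $\cC_1$ are strictly active on $R_1$ and strictly inactive on $R_2$. Once formed, $\cC_3$ is strictly active on $S\cap\cB$ and at every training point with $\lambda>0$. Before $t_3$, $\lambda=1$ on $S$. After $t_3$, $r-z\lesssim\Delta+A_3^2/M^2=o(1)$, so $\cC_1$ and $\cC_2$ are never active at the same point of $\cB$.
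\item[(iii)] We have
\[
\bar g=\E[\psi^0X]+O(\delta\sqrt\Delta/\ell),\qquad \av{|\psi|}+|\bar g|\lesssim\Delta,\qquad 0\le\mu\lesssim\Delta^2 .
\]
Up to $t_4$, also $\mu\gtrsim\Delta^2$ and $L>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $M=\Omega(1+zr/d)/\sqrt{1+r^2/d}$ and $W\cdot P=\Omega(r-z)/\sqrt d$. Conditions (a) and (b) give $-q/2\le z\le r-c\Delta$, and the comparisons follow from (c), (e) and (H). When $V\ne0$, condition (e) gives
\begin{equation}\label{eq:Vperp}
|V_\perp|/M^2\le p^{-\eta}\delta/M\le p^{-\eta}\delta\sqrt\Delta .
\end{equation}
So the level sets have slope $O(\delta\sqrt\Delta)$ in $x_\perp$. Since $\Delta\ge\Delta_*$, we have $\ell\delta\sqrt\Delta\le\Delta/\ell$.

(ii) The statement on $\cC_1$ follows from (i) and $-q/2\le z\le r-c\Delta$. By (e),
\begin{equation}\label{eq:W3pos}
W_3\cdot X\ge(1-o(1))\min_kW_3\cdot P_k\gtrsim\min(A_3,1)\qquad\text{on }S\cap\cB .
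\end{equation}
If a neuron of $\cC_3$ fails to be strictly active at $x\in R_1\cap\cB$, then $x_1-r\gtrsim\min(1,1/A_3)$. At such a point $AW\cdot X\gtrsim M^2\min(1,1/A_3)\gg1$, so both $F$ and $f$ exceed $2$. At every other point of $R_1\cap\cB$, $F=f+\negl$. Before $t_3$ we have $V\cdot X<1/2$ on $S\cap\cB$, so $F>-1$ there. After $t_3$, condition (d) gives $AW\cdot P\le V\cdot P+KH$, which is the bound on $r-z$.

(iii) By (ii) and \eqref{eq:three}, $\psi=\psi^0$ at all training points outside the slabs $\{|W\cdot X|\le e^{-p}\ell A\}$ and $\{|f\pm1|\le\negl\}$. The last two slabs meet $\cB$ only if $M^2\gtrsim1/\ell$. So every slab that matters has negligible width and contributes $O(\ell^3/p)$.

If $M\ge1$, then (d) confines the support of $\psi^0$ to $|x_1-r|\lesssim\Delta+\delta\sqrt\Delta|x_\perp|$. Hence $\E[|\psi^0||X|]\lesssim\Delta$, a bound that is trivial if $M<1$. The first two estimates now follow from (G2).

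Since $\bar s=0$ on $R_2$, we have $\mu=\av{|\psi|\,|u\cdot X|}$. This gives $0\le\mu\lesssim\Delta^2$. Up to $t_4$, we have $M^2\Delta\le1$. If $f^*\le1/2$, the training points with $c\Delta<x_1-r<2c\Delta$ have $f\le3/4$, for small $c$. If $f^*>1/2$, those with $c\Delta<r-x_1<2c\Delta$ have $f\ge1/4$, and hence $W\cdot X>0$. In both cases a fraction $\gtrsim\Delta$ of the points have positive loss, $|\psi|=1$ and $|u\cdot X|\gtrsim\Delta$.
\end{proof}

In particular $M_k$, $M_k\sqrt{\Delta_k}$ and $H_k$ are nondecreasing. For $t\ge t_3$, part (ii) gives
\begin{equation}\label{eq:W3}
\chi\ge0,\qquad \lambda=\chi+|\psi_1|+|\psi_2|,\qquad \dot W_3=A_3(g_0-\bar g_1-\bar g_2).
\end{equation}
A point with $\chi>0$ has $F=-V\cdot X+\negl$, and therefore $V\cdot X\le1+\negl$. By \eqref{eq:W3pos} and (e),
\begin{equation}\label{eq:bulk}
\nu=0\quad\text{whenever }A_3>5 .
\end{equation}

\begin{lemma}[Timescales]\label{lem:time}
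\leavevmode
\begin{enumerate}
\item[(i)] On $[t_2,t_4]$ we have $M_k^4\asymp t$, $\Delta_k\asymp t^{-1/2}$ and $\mu_k\asymp1/t$. If $t_4$ is reached, then $t_4\asymp\Delta_*^{-2}$, and $\Delta_k\asymp\Delta_*$ afterwards.
\item[(ii)] The time $t_3$ is reached by $t_2+2T+O(\varrho T)$, unless $t_*$ comes first. Up to $t_3$, condition (e) holds with room to spare. At $t_3$, $W_3\cdot P_k\ge2/5$ and $|W_{3,\perp}|\lesssim\delta/\ell$.
\item[(iii)] Up to $t_3$, the neurons outside the formed clusters have $\sum|\theta_n|^2\le e^{-cT}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) While $A_k\le1/(2\ell)$, we have $\lambda=1$ wherever $\cC_k$ is active. Its neurons then remain driven by $G_+$ and grow at rate $\gamma+O(\varrho)$. After that, $\dot M_k\asymp M_k$ until $M_k=1$. By \eqref{eq:size}, this happens at a time $T/\gamma+O(\varrho T)$. Choose the constant in $t_2$ so that both times precede $t_2-\varrho T$. From then on, $\ddt M_k^4\asymp M_k^4\Delta_k^2=1$ up to $t_4$. Note that $\Delta_*^{-2}\gg T$ because $\kappa<2$.

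(ii) By (i) and Lemma~\ref{lem:force}, condition \eqref{eq:envm} holds on $[t_2,t_3]$. By Lemma~\ref{lem:surv}, the neurons that started in $\mathcal K$ enter $\cT_3$ by time $t_2+C$. They then grow at rate $1/2+O(\varrho)$, and (G3) gives the bound on $t_3$. The remaining claims follow from Lemma~\ref{lem:form}, from $W_3/A_3=(0,1)+O(\varrho)$, and from $M_k\gtrsim T^{1/4}$.

(iii) If $a_n$ vanishes at some time, the balance law gives $|\theta_n|\le|\theta_n(0)|$ at that time. To bound $\log(|\theta_n(t)|/|\theta_n(0)|)$, it is therefore enough to integrate nonnegative upper bounds on the growth rate that are valid for the sign of $a_n(t)$. Up to $O(\varrho)$, such bounds are given in the table. Each column is a time interval, labelled by its endpoint.
\[
\begin{array}{l|ccccc}
 & T/(2\gamma) & T/\gamma-O(\varrho T) & t_2 & t_2+T & t_3\\ \hline
a_n>0,\ n\notin\cC_1\cup\cC_2 & \gamma-\varsigma & \gamma & C_d & 0 & 0\\
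a_n<0,\ n\notin\cC_3 & 0 & 0 & C_d & \frac12-\varsigma & \frac12
\end{array}
\]
The entries with $\varsigma$ hold because a neuron that enters a cap stays in it. The two rows integrate to at most $T-\varsigma T/(2\gamma)+O(\varrho T)$ and $T-\varsigma T+O(\varrho T)$. Before $\cC_3$ is formed, every neuron with $a_n<0$ obeys the bound $3T/4+O(\varrho T)$. Since $\sum|\theta_n(0)|^2\le Ce^{-2T}$, the claim follows for small $\varrho$.
\end{proof}

\begin{lemma}[Stability at the interfaces]\label{lem:pos}
For suitable $c_0$ and $K$, conditions (a), (c) and (d) hold with room to spare. So does (b), up to $t_4$.
\end{lemma}
\begin{proof}
We take $k=1$ and use Lemma~\ref{lem:force} throughout.

\emph{Condition (a).} The coordinate $\Omega\asymp M$ stays positive. After $t_3$ we have $z=r-o(1)$. Before $t_3$, suppose that $z\le-q/4$. Since $\psi\,z(x_1-r)\le0$,
\[
\dot z=-\frac{\sqrt d\,A}{\Omega}\av{\psi\,(1+zx_1/d)}\ge-\frac{\sqrt d\,A}{\Omega}(1+zr/d)\av\psi .
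\]
As $\lambda=1$ on $S$, we have $\av\psi\le\PP(x_1>r)-\PP(z<x_1<r)+o(1)<0$. So $\dot z>0$, and $z\ge-q/4$ persists.

\emph{Condition (b).} Suppose that $t\le t_4$ and $W\cdot P\le2c_0M\Delta$. Then $r-z\le C_dc_0\Delta$ and $f^*\le C_dc_0$. For small $c_0$, we have $\psi=1$ on a slab of width $c_d\Delta$ in $R_1$, while $\psi<0$ only on a slab of width $C_dc_0\Delta$. Hence $P\cdot\bar g\ge c_d\Delta$, and $\ddt W\cdot P\ge c_dM\Delta$. On the other hand, $\ddt(M\Delta)\le C_dM\Delta$, since $M\Delta=\min(M,1/M)$. For small $c_0$, the inequality $W\cdot P\ge2c_0M\Delta$ persists.

\emph{Condition (c).} Suppose that $|W_\perp|\ge\frac12\delta M\sqrt\Delta$. Let $e=W_\perp/|W_\perp|$, $\zeta=e\cdot x_\perp$ and $\tau=|W_\perp|/\Omega\asymp\delta\sqrt\Delta$. By \eqref{eq:Vperp}, setting $V_\perp=0$ in $\psi^0$ changes $\E[\psi^0X]$ by $o(\tau)$. After this change,
\[
\psi^0=\one\{r<x_1<z_+-\tau'\zeta\}-\one\{\max(z-\tau\zeta,\ z_--\tau'\zeta)<x_1<r\}.
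\]
Here $\tau'\asymp\tau$, and $z_\pm$ are the points of the axis where $f=\pm1$. The function $\Psi(\zeta)=\E[\psi^0\mid\zeta]$ is Lipschitz and nonincreasing.

If $z_-\le r$, then for $\zeta\in(0,1)$ the left endpoint of the second interval lies in $[-1,r)$, so $\Psi'\le-c\tau$ there. If $z_->r$, then $V\ne0$ and $r<z_+\le r+o(1)$, so $\Psi'\le-c\tau$ on $(-1,0)$. In both cases, Gaussian integration by parts gives $\E[\zeta\Psi]=\E\Psi'\le-c\tau$. This dominates the sampling error $O(\tau/\ell)$. Thus $\ddt|W_\perp|=A\,e\cdot\bar g_\perp<0$. As $M\sqrt\Delta$ is nondecreasing, $|W_\perp|\le\frac12\delta M\sqrt\Delta$ persists.

\emph{Condition (d).} We have
\[
\dot f^*=A^2P\cdot\bar g+\dot A\,W\cdot P-\dot V\cdot P .
\]
If $A_3\le5$, then $|\dot V|\le C_d$. Otherwise \eqref{eq:W3}, \eqref{eq:bulk} and $\Delta_1\asymp\Delta_2$ give $|\dot V|\lesssim A_3^2\Delta=o(H)$. So $|\dot V\cdot P|\le C_dH$ in both cases.

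Suppose that $|f^*|\ge KH/2$. Since $|f^*|\le C_dM^2$, for large $K$ this forces $M\ge1$ and $H=M^2\Delta$. If $f^*>0$, then $\lambda=0$ on $R_1$, so $\dot A\le\negl$. Moreover $\psi=-1$ on a slab of width $c_dK\Delta$ in $S$, and $P\cdot X\ge1/2$ on $S$. Hence $\dot f^*\le-c_dKH+C_dH$.

If $f^*<0$, then $t>t_3$ and $K\Delta=o(1)$. Now $\psi=0$ on $S$, and $\psi=1$ on a slab of width $c_dK\Delta$ in $R_1$. Hence $\dot f^*\ge c_dKH-C_dH$.

For large $K$, $|f^*|$ decreases in both cases, and $|f^*|\le KH/2$ persists. The formation of $\cC_3$ only lowers the positive value of $f^*$ by $e^{-cT}$, which preserves this bound.
\end{proof}

\begin{lemma}[Growth of the third cluster]\label{lem:grow}
The quantities $\tW\cdot P_k$ are nondecreasing, and $\int_{t_3}^{t_*}\nu\lesssim1$. On $[t_3,t_4]$, $\tW\cdot P_1\asymp\tW\cdot P_2\asymp A_3$. From $t_4$ on, $V\cdot X\ge p^c$ on $S\cap\cB$.
\end{lemma}
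\begin{proof}
We have $P_k\cdot X\asymp1$ on $S$, $u_k\cdot P_k=0$, $u_1\cdot P_2<0$ and $u_2\cdot P_1<0$. Therefore
\[
\ddt\tW\cdot P_1\asymp A_3(\nu+\mu_2),\qquad \ddt\tW\cdot P_2\asymp A_3(\nu+\mu_1).
\]
This proves monotonicity. By (e), $A_3\gtrsim1$. By \eqref{eq:bulk} and (f), $\nu$ vanishes once $\tW\cdot P_1$ exceeds a constant. This bounds $\int\nu$.

On $[t_3,t_4]$ we have $\mu_1\asymp\mu_2\asymp1/t$, so the two projections remain comparable. They are comparable to $A_3$ because $P_1,P_2$ span the informative plane and $|\tW_\perp|\le2\delta$. Hence $\ddt\log(\tW\cdot P_k)\gtrsim1/t$. Since $t_4/t_3\asymp p^{2-\kappa}/\ell^{20}$, both projections exceed a positive power of $p$ at time $t_4$. The last claim follows from (f) and \eqref{eq:W3pos}.
\end{proof}

\subsection{Final regime}

\begin{lemma}[End of training]\label{lem:end}
We have $t_*\lesssim p^2\ell^{22}$, $M_k\le\sqrt p\,\Pi$ and $H_k\le\Pi$. Condition (b) holds with room to spare after $t_4$. Moreover,
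\begin{equation}\label{eq:tv}
\int_{t_3}^{t_*}\av\lambda\le p\,\Pi,\qquad \int_{t_3}^{t_*}\big(|g_0|+|\bar g_1|+|\bar g_2|\big)\le\Pi .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:W3}, $\av\lambda\lesssim\nu+\Delta_1$ after $t_3$. On $[t_3,t_4]$, a point with $\lambda>0$ either has $\chi>0$ or lies within $O(\Delta_1)$ of an interface. In both cases $|F|\lesssim1$. So $L\lesssim\nu+t^{-1/2}$ on this interval. In particular, $L(t_4)\lesssim\Delta_*$.

After $t_4$ we have $\chi=0$. If $L>0$, some point has $|\psi_1|+|\psi_2|=1$. By (G1), $\mu_1+\mu_2\gtrsim1/(p^2\ell)$. Therefore
\[
|\dot\theta|\ge\max_kA_k\mu_k\gtrsim v_0:=\frac{1}{\sqrt{\Delta_*}\,p^2\ell}.
\]
By \eqref{eq:energy}, the remaining time is $\lesssim\Delta_*/v_0^2=p^2\ell^{22}$, and the remaining path length is $\lesssim\Delta_*/v_0=\sqrt p\,\ell^{16}$. This gives the bounds on $t_*$, $M_k$ and $H_k$, and the first integral in \eqref{eq:tv}. It also gives $\int_{t_4}^{t_*}|\bar g_k|\le\Pi$, because $|\bar g_k|\le|\dot\theta|/A_k$.

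After $t_4$, condition (d) and Lemma~\ref{lem:grow} give $A_kW_k\cdot P_k\ge p^c-KH_k$. This is much larger than $A_kM_k\Delta_k\lesssim H_k$, which improves (b).

It remains to integrate the forces on $[t_3,t_4]$. Since $L$ is nonincreasing,
\[
\sigma L(t_3+\sigma)\le\int_{t_3}^{t_3+\sigma}L\lesssim1+\sqrt\sigma .
\]
For $\sigma\ge1$, the path length on $[t_3+\sigma,t_3+2\sigma]$ is then at most $\sqrt{\sigma L(t_3+\sigma)}\lesssim\sigma^{1/4}\lesssim M_k(t_3+\sigma)$. Each of the $O(\ell)$ dyadic intervals thus contributes $O(1)$ to $\int|\bar g_k|$, as does $[t_3,t_3+1]$. Finally, $|g_0|\le\ell\nu$.
\end{proof}

\begin{lemma}[Stability of the third cluster]\label{lem:neg}
Conditions (e) and (f) hold with room to spare after $t_3$.
\end{lemma}
\begin{proof}
\emph{Size.} We have $\tW\cdot g_0\lesssim|\tW|\nu$, $\mu_k=\dot M_k/A_k$ and $A_k\ge(1-\negl)M_k$. By (f),
\[
\ddt\log|\tW|\le C\nu+\big(1+O(p^{-\eta})\big)\ddt\log(M_1M_2).
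\]
So, after $t_3$, the growth factor of $A_3$ between any two times is at most a constant times that of $M_1M_2$. Starting from $t_3$, this gives $A_3\lesssim M_1M_2/\sqrt T$. Starting from $t_4$, it shows that $A_3$ grows by at most a factor $\Pi$ afterwards. With Lemmas~\ref{lem:grow} and \ref{lem:end}, we obtain
\begin{equation}\label{eq:A3}
\frac{A_3}{M_k}\le\Pi\sqrt{p/T}\le\Pi\,p^{-2\eta},\qquad A_3\le\Pi\min_k\tW\cdot P_k .
\end{equation}
The first bound improves the first part of (e). The third part is improved by $W_3\cdot P_k\ge(1-p^{-\eta})\tW\cdot P_k\ge\frac25(1-p^{-\eta})$.

\emph{Condition (f).} Let $Y_k=W_k-M_ku_k$, so that $\bar g_k=\mu_ku_k+\dot Y_k/A_k$. By \eqref{eq:W3},
\[
W_3-\tW=-\sum_{k=1,2}\int_{t_3}^t\frac{A_3}{A_k}\,\dot Y_k .
\]
By \eqref{eq:tv}, the total variation of $\log(A_3/A_k)$ is at most $\Pi$. An integration by parts gives
\[
|W_3-\tW|\le\Pi\max_k\sup_{[t_3,t]}\frac{A_3|Y_k|}{A_k},
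\]
and the same inequality holds for the perpendicular components. Conditions (c) and (d) give
\[
|Y_{k,\perp}|\le\Pi\delta,\qquad |Y_k|\lesssim W_k\cdot P_k+|W_{k,\perp}|\le\Pi A_3^2/M_k .
\]
By \eqref{eq:A3} and the monotonicity of $\tW\cdot P_k$, the two errors in (f) are at most $\Pi p^{-4\eta}\min_k\tW\cdot P_k$ and $\Pi p^{-2\eta}\delta$.

\emph{Perpendicular part.} Suppose that $|\tW_\perp|\ge\delta/4$, and let $e=\tW_\perp/|\tW_\perp|$. Then $\ddt|\tW_\perp|=A_3\,e\cdot g_{0,\perp}$. We claim that this derivative is at most $C(\delta/\ell)\nu$.

By \eqref{eq:bulk}, we may assume $A_3\asymp1$. Write $V\cdot X=N(x_1)+v\,e'\cdot x_\perp$, where $N$ is affine and $|e'|=1$. By (e) and (f), $v\asymp\delta$ and $|e-e'|\lesssim p^{-\eta}$. The points of $S$ where $\cC_1$ or $\cC_2$ is active lie within $O(T^{-1/2})$ of an interface, and $\ell T^{-1/2}\le\delta/\ell$. So (G2) gives
\[
g_0=\E\big[\one_S\one\{V\cdot X<1\}X\big]+O(\delta/\ell).
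\]
With $\phi$ the standard Gaussian density, it follows that
\begin{equation}\label{eq:restore}
e\cdot g_{0,\perp}=-\frac{e\cdot e'}{\sqrt d}\,\E\Big[\one_S\,\phi\Big(\frac{1-N(x_1)}v\Big)\Big]+O(\delta/\ell).
\end{equation}
There are three cases.
\begin{itemize}
\item If $N>1+v$ on $[r_2,r_1]$, every point with $\chi>0$ has $e'\cdot x_\perp\le-1/2$, and hence $e\cdot x_\perp<0$. The derivative is nonpositive.
\item If $N<1-v$ on $[r_2,r_1]$, then $\nu\gtrsim1$, and the claim follows from \eqref{eq:restore}.
\item Otherwise $|N-1|\le v$ somewhere in $[r_2,r_1]$. As $N$ has bounded slope, $|N-1|\le2v$ on a subinterval of length $\gtrsim\delta$. The right side of \eqref{eq:restore} is then at most $-c\delta+O(\delta/\ell)<0$.
\end{itemize}
This proves the claim. Since $\int\nu\lesssim1$ and $|\tW_\perp(t_3)|\lesssim\delta/\ell$, we obtain $|\tW_\perp|\le\delta/4+O(\delta/\ell)$. By (f), $|W_{3,\perp}|\le\delta/3$. As $A_3\ge(2/5-o(1))/|P_1|\ge1/3$, this improves the second part of (e).
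\end{proof}

\subsection{Global amplification factor and test error}\label{sec:close}

\paragraph{Closing the argument.} Only (H) remains to be improved. By Lemmas~\ref{lem:form} and \ref{lem:force}, the activation hypothesis of Lemma~\ref{lem:split} holds within each cluster from the time $s+C\ell$ of Lemma~\ref{lem:form} up to $t_*$. After its formation, $A_k$ never falls below a constant times its value at formation. Lemma~\ref{lem:split} therefore applies with $R\gtrsim e^{T/5}$.

The vectors $w_n/|a_n|$ of a cluster thus agree, and have unit norm, up to $O(e^{-T/5})$. The rates $\ddt\log|a_n|=\pm\av{\lambda y(w_n\cdot X/|a_n|)_+}$ agree to the same accuracy. Over a time $p^3$, the ratios $|a_n|/|a_m|$ are therefore constant up to a relative error $O(p^3e^{-T/5})$. This gives the first part of (H), with $e^{-T/6}$ in place of $e^{-p}$.

The other neurons have $\sum|\theta_n|^2\le e^{-cT}$ up to $t_3$, by Lemma~\ref{lem:time}. After $t_3$, their growth rates integrate to at most $p\,\Pi$, by \eqref{eq:tv}. This is $o(T)$ because $\kappa>1$.

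Every condition now holds with room to spare at $t_*$, and $t_*\lesssim p^2\ell^{22}<p^3$. Hence $L(t_*)=0$. By Lemma~\ref{lem:force}(iii), $t_*>t_4$. The statement on three neurons is \eqref{eq:three}.

\paragraph{Amplification.} Let $M=\max_kM_k$. At time $t_*$ we have $M^2\Delta_*\ge1$ and $\Delta_k\asymp\Delta_*$. Conditions (H), (c) and (e) give
\[
\sum_n\omega_{n,1}^2\gtrsim M^2,\qquad \sum_n|w_{n,\perp}|^2\lesssim\delta^2M^2\Delta_*+\delta^2+\negl\lesssim\delta^2M^2\Delta_* .
\]
Therefore $\Lambda\gtrsim1/(\delta\sqrt{\Delta_*})=p/\ell^8$.

The same computation gives $\Lambda\gtrsim M\sqrt p/\ell^3$ whenever $1\le M^2\le1/\Delta_*$. At $M=1$ this matches the factor $\sqrt p$ of \cite{PPGTW}, up to logarithms. The further gain is the growth of $M$ during the fitting regime.

\paragraph{Test error.} At time $t_*$, write
\[
f_1=s\,(x_1-r_1+\xi_0+\xi\cdot x_\perp),\qquad s\asymp M_1^2\gg1 .
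\]
By \eqref{eq:three}, $F\le f_1+\negl$ on $R_1\cap\cB$ and $F\ge f_1-\negl$ on $S\cap\cB$. Since $L=0$, every training point in $R_1\cup S$ has $yf_1>0$. By (G4), one such point has $y(x_1-r_1)\le D/p$, $y\xi_0=-|\xi_0|$ and $y\xi_jx_j\le-|\xi_j|$ for all $j\ge2$. It follows that
\[
|\xi_0|+\|\xi\|_1\le D/p ,
\]
and likewise for $f_2$.

On $R_k\cap\cB$, either $F>1$ or $F=f_k+\negl$. On $S\cap\cB$, either $F=-V\cdot X+\negl<0$ or $F=f_k+\negl$ for some $k$. A misclassified point of $\cB$ therefore satisfies $\operatorname{sign}(u_k\cdot X)f_k\le\negl$ for some $k$. For $k=1$, this forces $|x_1-r_1|\le|\xi_0+\xi\cdot x_\perp|+\negl$, an event of probability $O(D/p)$. The case $k=2$ is symmetric, and $\PP(\cB^c)\le1/p$. Thus $\epsilon\lesssim D/p$, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

For the stripes considered here, compression does not stop at $\sqrt p$. The informative weights grow by a further factor $\sqrt p$ while the interfaces are being fitted, and the uninformative ones stay at the level of the sample noise, up to logarithms. The trained network is effectively made of three neurons, whatever its width, and it attains the optimal learning curve.

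A first open question is the dependence on $\alpha$. The condition $\kappa>1$ keeps the neurons outside the clusters negligible until the end. The condition $\kappa<2$ lets the third cluster appear before the first two reach the scale of single training points. We do not determine the exponent outside this window, in particular at fixed $\alpha$.

A second question is the dependence on the label. For off-centre stripes, the clusters can appear in a different order. Lemma~\ref{lem:split} applies to any data, but the rest of the argument would have to be adapted. Labels that depend on several coordinates, such as the cylinder of \cite{PPGTW}, are not covered.

\appendix

\section{Finite-sample estimates}\label{app:sample}

Event (G1) fails with probability $O(1/\ell)$, by a union bound. For (G3), the variables $h|\theta_n(0)|^2/\alpha$, restricted or not to a fixed open cone, are independent and subexponential, with a fixed law of positive mean. Bernstein's inequality bounds the failure probability by $Ce^{-ch}$. In (G4) there are $2^{d+1}$ regions, each of probability at least $cD/p$. One of them is empty with probability at most $Ce^{-cD}$.

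For (G2) we use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}, in the following form. For a class of sets of fixed finite VC dimension, with probability at least $1-2/p$, every set $B$ of the class satisfies
\[
|\av{\one_B}-\PP(B)|\le C\big(\sqrt{\PP(B)\ell/p}+\ell/p\big).
\]
Apply this to the intersections of at most seven half-spaces. This handles the last coordinate of $X$. For the other coordinates, apply it to $B\cap\{\pm x_j>s\}$ and integrate over $0<s<3\sqrt\ell$. With probability $1-O(1/p)$, no coordinate of a training point exceeds $3\sqrt\ell$ in absolute value. The Gaussian contribution from beyond this level is at most $1/p$. The total error is $O(\ell\sqrt{\PP(B)/p}+\ell^{3/2}/p)$, which gives (G2) for large $p$.

\section{Computation of the averages}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
The label $y_0$ is even and centred, so $\varphi(z)=\E[y_0(x_1-z)_+]$ is even. For $z>0$ we have $\varphi'(z)=-\E[y_0\one\{x_1>z\}]<0$, and $\varphi$ vanishes at infinity. Thus $0<\varphi\le\varphi(0)$. Conditioning on $x_\perp$ gives
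\[
0\le G_+(w)\le\gamma|\omega_1|,\qquad \gamma=\varphi(0)/\sqrt d ,
\]
with equality on the right for $w=(\pm e_1,0)$.

Next, $\E[(w\cdot X)^2\mid S_0]\le b^2+|\omega|^2/d\le|w|^2$. Writing $t_+=(t+|t|)/2$, we obtain
\[
0\le-G_-(w)\le(b+|w|)/4,
\]
with equality on the right for $w=(0,1)$.

On the unit sphere, these bounds give
\[
\Gamma_+\le\gamma\big(1-(a-|\omega_1|)^2-|w_\perp|^2-b^2\big)\quad(a\ge0),\qquad
\Gamma_-\le\tfrac12-\tfrac14\big((|a|-b)^2+|\omega|^2\big)\quad(a\le0).
\]
This locates the maxima and shows that the functions decrease at least quadratically away from them.

The Hessians of $G_\pm$ are Gaussian surface integrals over the hyperplane $\{w\cdot X=0\}$. They are continuous as long as this hyperplane is not a face of $S_0$. Near $w=(0,1)$, the hyperplane recedes to infinity as $\omega\to0$, and the Hessian tends to zero. So the functions are $C^2$ near the three maxima.
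\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surv}]
The balance law gives $|a|>|w|$ and $|a|\gtrsim|\theta_n(0)|$ at all times. In particular, $a$ stays negative.

Suppose that $\lambda=1$ on $S$ and $b>0$. Since $\lambda\le1$ elsewhere,
\[
\dot b/|a|\ge-\av{ys_n}=-\E[y_0\one\{w\cdot X>0\}]+2\,\PP(x\in S\setminus S_0,\ w\cdot X>0)-o(1).
\]
By the symmetry $x\mapsto-x$, the first expectation equals $\frac12\E[y_0\one\{|\omega\cdot x|<\sqrt d\,b\}]$. This is nonpositive: $y_0$ is centred and nondecreasing in $|x_1|$, whereas $\PP(|\omega\cdot x|<\sqrt d\,b\mid x_1)$ is nonincreasing in $|x_1|$. By \eqref{eq:stripe}, $S\setminus S_0$ contains a symmetric set of positive probability, and at least half of that set lies in $\{w\cdot X>0\}$. Hence $\dot b\ge c|a|$. Since $|\dot a|\le C_d|a|$, the ratio $b/|a|$ stays above a positive constant up to time $s$.

After time $s$, the neuron is driven by $G_-$, so $\dot b\ge|a|(1/4-O(\varrho))$. Put $\zeta=\omega\cdot x/|\omega|$ and $z=\sqrt d\,b/|\omega|$. By symmetry,
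\[
\E[\one_{S_0}\zeta\,\one\{\zeta>-z\}]=\E[\one_{S_0}\zeta\,\one\{\zeta>z\}]\le\frac{\E[\one_{S_0}\zeta^2]}{2z}\le\frac1{4z}.
\]
Therefore $\ddt|\omega|\le|a|\big(|\omega|/(4db)+O(\varrho)\big)$, and
\[
\ddt\frac{|\omega|}b\le\frac{|a|}b\Big[-\Big(\frac14-\frac1{4d}-O(\varrho)\Big)\frac{|\omega|}b+O(\varrho)\Big].
\]
As $d\ge2$ and $|a|\ge b$, the ratio $|\omega|/b$ is $O(\varrho)$ after a bounded time. Meanwhile $b$ grows exponentially and $a^2-|w|^2$ is constant, so $|a|/|w|=1+O(\varrho)$ after a bounded time. The direction is then within $O(\varrho)$ of $\vartheta_3$, and hence in $\cT_3$.
\end{proof}

\end{document}
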